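# Ensemble estimation of error probabilities for rough random densities: optimal exponents that improve with dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Like $f$-divergences, the error probabilities of a likelihood ratio test have the form $\int g(f_1/f_2)f_2$, but with a discontinuous $g$. We determine how accurately they can be estimated from $T$ samples of each density in an average-case model on a bounded smooth domain in $\mathbb R^d$, with corners allowed. The log-densities are unknown smooth, nondegenerate functions of a Gaussian field with exact Hölder exponent $H\in(0,1)$. The unknown covariance has a power-law expansion at short distances, as Matérn covariances do. The optimal mean squared error, averaged over the field, is $T^{-(d+H)/(d+2H)+o(1)}$. This exponent improves with dimension and with roughness. An ensemble of kernel plug-in estimators, weighted by a linear program, comes arbitrarily close to it without knowing $H$, the covariance or the support. The same estimator comes arbitrarily close to the exponent $d/(d+2H)$ for every bounded measurable $g$, and has error $O(1/T)$ for convex $g$ of polynomial growth.

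## I. Introduction

Many measures of the difference between two densities are averages of a function of the likelihood ratio $L=f_1/f_2$:
$$G=\int g(L(x))f_2(x)\,dx. \tag{1}$$
Convex functions $g$ give the $f$-divergences, which are often estimated in order to bound the errors of a hypothesis test. The errors themselves also have the form (1). The Neyman–Pearson test with threshold $e^t$ has false alarm and miss probabilities
$$P_F=\int 1_{\{L>e^t\}}f_2,\qquad P_M=\int L\,1_{\{L\le e^t\}}f_2 .$$

We consider the estimation of (1) from two i.i.d. samples when $g$ need not be continuous and the densities are not differentiable. Worst-case theory is discouraging here. If the densities have Hölder exponent $H$, the minimax mean squared error (MSE) for estimating them is of order $T^{-2H/(d+2H)}$. Even for smooth divergences it is at least of order $T^{-8H/(d+4H)}$ [7], [8]. Both exponents vanish as $d\to\infty$ or $H\to0$. We show that for a large nonparametric family of random densities, the optimal exponent for $P_F$ and $P_M$ instead tends to one in both limits.

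### A. Related Work

Moon and Hero [1], building on Sricharan et al. [2], obtained MSE $O(1/T)$ for smooth $g$ and $d$ times differentiable densities. They combined plug-in estimators with weights that cancel bias terms of known orders. Later ensemble estimators need smoothness above $d/2$ [3], and those of Berrett and Samworth [4] are efficient. Comparable smoothness of the ratio alone also suffices [5], [6]. Krishnamurthy et al. [7] reach the minimax threshold $d/4$ of Birgé and Massart [8]. For the Bayes error, where $g$ has a kink, Noshad et al. [9] report the parametric rate under $d$ derivatives. None of these results covers a discontinuous $g$.

Our model contains logistic Gaussian process densities [10] with Matérn covariance. We use Berman's principle that a rough Gaussian path has a smooth occupation measure [11], [12]. The closest analogues of our exponent are due to Ngo and Ogawa [13] and Altmeyer [14]. They approximate occupation functionals of a process with one time parameter, observed without noise on a grid. Such observations incur no smoothing bias, which is the main obstacle here. Fitting extrapolation weights to a sequence goes back to Shanks [15] and Anderson [16]. The exchange of two filters in Theorem 1 is a device from adaptive denoising [17]. Our main lower bound uses the van Trees method with parameter-dependent weights [18].

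We prove four results, all for the MSE averaged over the random densities of Section III. First, the optimal exponent for $P_F$ and $P_M$ is $(d+H)/(d+2H)$. For $d=10$ and $H=1/2$ it equals $21/22$, while the two worst-case exponents above are $1/11$ and $1/3$. Second, over classes of functions $g$ with $s\in[0,1]$ derivatives in $L^2$, the optimal exponent is $(d+2sH)/(d+2H)$. Third, although the lower bounds allow the estimator to know the law of the densities, one ensemble estimator comes within any prescribed distance of these exponents without knowing that law. Finally, when $H<d/4$, such adaptation is impossible if the assumed expansion of the covariance is dropped.

### B. Organization and Notation

Section II shows how to choose ensemble weights when the orders of the bias terms are unknown. Section III gives the model, the estimator and its rates. Section IV gives the lower bounds, and Section V concludes. The appendices contain the proofs.

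Samples and statistics are in bold face. The expectation $\mathbb E$ is over both the densities and the samples. We write $\ell=\log L$ and $\gamma(t)=g(e^t)$. Positive constants $c,C$ may change from line to line. **The notation $a\lesssim b$ means $a\le T^{o(1)}b$**, with a deterministic factor. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$.

## II. Weighted ensemble estimation with unknown bias orders

Let $\hat{\mathbf E}_0,\dots,\hat{\mathbf E}_{2J}$ be estimators whose bandwidths form a geometric sequence. For $w=(w_0,\dots,w_J)$, define the shifted ensembles
$$\hat{\mathbf E}_w(j)=\sum_{l=0}^J w_l\hat{\mathbf E}_{j+l},\qquad 0\le j\le J.$$
Weights that cancel a power of the bandwidth cancel it at every shift. We therefore look for weights under which the shifted ensembles agree. Let $\hat w$ be the solution of least Euclidean norm of the linear program
$$\min_w\ \max_{0\le j\le J}\big|\hat{\mathbf E}_w(j)-\hat{\mathbf E}_w(0)\big|\quad\text{subject to}\quad\sum_l w_l=1,\quad\|w\|_1\le J. \tag{2}$$

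**Theorem 1.** *For every feasible $w$ and every real $\theta$,*
$$|\hat{\mathbf E}_{\hat w}(0)-\theta|\le 3J\max_{0\le j\le J}|\hat{\mathbf E}_w(j)-\theta|.$$

*Proof.* Call the maximum $\Delta$. The objective is at most $2\Delta$ at $w$, and hence also at $\hat w$. In the identity
$$\sum_j w_j\hat{\mathbf E}_{\hat w}(j)=\sum_l\hat w_l\hat{\mathbf E}_w(l),$$
the left side is within $2J\Delta$ of $\hat{\mathbf E}_{\hat w}(0)$, and the right side is within $J\Delta$ of $\theta$. ∎

The inequality holds for each realization, so $\theta$ may be random. It is thus enough to prove that good weights exist.

## III. Application to functionals of the likelihood ratio

Let $Z$ be a centered continuous Gaussian field with values in $\mathbb R^m$, defined on a neighborhood $\Omega$ of a compact set $\mathcal S\subset\mathbb R^d$. The densities vanish outside $\mathcal S$, and on $\mathcal S$ they are
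$$f_i=e^{U_i}/N_i,\qquad U_i(x)=\Lambda_i(x,Z(x)),\qquad N_i=\int_{\mathcal S}e^{U_i}.$$
Given $Z$, we observe independent samples $\mathbf Y_1,\dots,\mathbf Y_T$ from $f_1$ and $\mathbf X_1,\dots,\mathbf X_T$ from $f_2$. We make the following assumptions for some $H\in(0,1)$.

- $(\mathcal A.0)$: $\mathcal S$ is a smooth domain with corners. That is, near each of its points a $C^\infty$ diffeomorphism identifies it with a relatively open part of $Q=[0,\infty)^d$.
- $(\mathcal A.1)$: The links $\Lambda_i(x,z)$ are $C^\infty$, and they and each of their derivatives are $O(1+|z|)$. Moreover, $c\le\partial\Lambda_1/\partial z_1\le C$, and $\Lambda_2$ does not depend on $z_1$.
- $(\mathcal A.2)$: $\mathbb E|Z(x)-Z(x')|^2\le C|x-x'|^{2H}$.
- $(\mathcal A.3)$: For $b\in C_c^\infty(\mathbb R^d)$, the function $be_1=(b,0,\dots,0)$ on $\mathcal S$ lies in the Cameron–Martin space of $Z$. Its norm there is at most $C$ times the $L^2$ Sobolev norm of $b$ of order $H+d/2$.
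- $(\mathcal A.4)$: For every integer $P$, each entry of $\operatorname{Cov}(Z(x),Z(x'))$ is a $C^P$ function on $\Omega^2$ plus finitely many terms $a\,q^\alpha(\log q)^\beta$. Here $\alpha>0$, $\beta\in\{0,1,\dots\}$, $a$ and $q$ are $C^\infty$, and $c|x-x'|^2\le q(x,x')\le C|x-x'|^2$.

Assumptions $\mathcal A.2$ and $\mathcal A.3$ say that the roughness is exactly $H$. Cubes, balls and simplices satisfy $\mathcal A.0$. Independent Matérn components with smoothness parameters $H=\nu_1\le\nu_2,\dots,\nu_m$ satisfy $\mathcal A.2$–$\mathcal A.4$, by the series expansion of the Bessel function and the Sobolev description of their Cameron–Martin spaces. The estimator will not know $\mathcal S$, $m$, $H$, the links or the covariance.

We next describe the functions $g$. Fix $A_0,A_1>0$. For $s\ge0$, let $\mathcal G_s$ consist of the measurable $g$ such that $|\gamma(t)|\le A_1e^{A_0|t|}$ and the Fourier transform $F$ of $\gamma/\cosh^{A_0+1}$ satisfies
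$$\int_{|\xi|>R}|F(\xi)|^2d\xi\le A_1R^{-2s},\qquad R\ge1.$$
Suppose that $g$ has polynomial growth at $0$ and $\infty$. Then, for suitable $A_0,A_1$, it lies in $\mathcal G_0$. If it is also convex, then $F=O(\xi^{-2})$ and $g\in\mathcal G_{3/2}$. The functions defining $P_F$ and $P_M$ have $F=O(|\xi|^{-1})$ and lie in $\mathcal G_{1/2}$.

The plug-in estimators use a smoothed version of $\gamma$. Fix an even smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\gamma^\circ(t)=\gamma(t)\chi_0(t/(\log T)^{3/4})$. Define $\gamma_\sigma$ by multiplying the Fourier transform of $\gamma^\circ$ by $\chi_0(\sigma\xi)$.

Let $K$ be an even smooth probability density supported in the unit ball, with $K(0)>0$, and let $K_h=h^{-d}K(\cdot/h)$. Read sample indices modulo $T$. For $M<T$, set
$$\hat{\mathbf f}_{1,i}=\frac1M\sum_{n=1}^MK_h(\mathbf Y_{i+n}-\mathbf X_i),\qquad \hat{\mathbf f}_{2,i}=\frac1M\sum_{n=1}^MK_h(\mathbf X_{i+n}-\mathbf X_i),$$
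$$\hat{\boldsymbol\ell}_i=\log\frac{\hat{\mathbf f}_{1,i}}{\hat{\mathbf f}_{2,i}},\qquad \hat{\mathbf G}_{h,M}=\frac1T\sum_{i=1}^T\gamma_\sigma(\hat{\boldsymbol\ell}_i).$$
We take $\hat{\boldsymbol\ell}_i=0$ if either density estimate vanishes.

The bias in $M$ has known orders, so it can be removed offline. Let $J=\lceil\sqrt{\log T}\rceil$, $M_\nu=2^\nu\lfloor(T-1)/2^J\rfloor$ and $h_j=2^{-j}h$. Define
$$\sum_{\nu=0}^Jv_\nu z^\nu=\prod_{i=1}^J\frac{z-2^{-i}}{1-2^{-i}},\qquad \hat{\mathbf E}_j=\sum_{\nu=0}^Jv_\nu\hat{\mathbf G}_{h_j,M_\nu},\quad0\le j\le2J. \tag{3}$$
Then $\sum v_\nu=1$, $\|v\|_1\le C$, and $\sum v_\nu M_\nu^{-i}=0$ for $1\le i\le J$.

Finally, fix a tolerance $\eta\in(0,1/2)$. Given a guess $\tilde H$ of $H$, obtain $h$ and $\sigma$ by solving
$$Th^d=T^{2\tilde H/(d+(2+\eta)\tilde H)},\qquad \sigma=T^{-\tilde H/(d+(2+2\eta)\tilde H)} \tag{4}$$
and rounding down to powers of two.

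### A. Analysis of mean squared error

Call $(h,\sigma)$ *admissible* if $|\tilde H-H|\le2\epsilon$. We fix $\epsilon\in(0,H/4)$ so small that all admissible pairs satisfy
$$T^\epsilon(Th^d)^{-1/2}+h^{H-\epsilon}\lesssim T^{-c}\sigma,\qquad h^{(1-\epsilon)d+2H-2\epsilon}\lesssim T^{-1-c}. \tag{5}$$
This is possible by continuity. Indeed, at $\tilde H=H$ we have $h\asymp T^{-a}$ with $a>1/(d+2H)$, and $\sigma^2Th^d$ is of the order of a positive power of $T$. Since $2^J=T^{o(1)}$, (5) also holds for each $h_j$.

Define
$$G_h=\int\gamma_\sigma\Big(\log\frac{K_h*f_1}{K_h*f_2}\Big)f_2,\qquad G_0=\int\gamma_\sigma(\ell)f_2,\qquad V=\sigma^{2\min(s,1)-2}.$$
The next two theorems hold under $\mathcal A.0$–$\mathcal A.4$, uniformly over $g\in\mathcal G_s$ and admissible pairs.

**Theorem 2.** *The bias due to smoothing $\gamma$ satisfies*
$$\mathbb E(G_0-G)^2\lesssim\sigma^{2s+d/H}. \tag{6}$$
*There is also a finite vector $w^*$ with $\sum_l w_l^*=1$, independent of $T$, of $g$ and of the realization of $Z$, such that*
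$$\max_{0\le j\le J}\mathbb E\Big(\sum_lw_l^*G_{h_{j+l}}-G_0\Big)^2\lesssim T^{-1-c}V. \tag{7}$$

**Theorem 3.** *Let $\boldsymbol\Psi_\sigma=T^{-1}\sum_i\psi_\sigma(\mathbf X_i,\mathbf Y_i)$, where*
$$\psi_\sigma(x,y)=\gamma_\sigma(\ell(x))-\gamma_\sigma'(\ell(x))+\gamma_\sigma'(\ell(y))/L(y).$$
*Then $\mathbb E(\boldsymbol\Psi_\sigma-G_0)^2\lesssim V/T$, and*
$$\max_{0\le j\le2J}\mathbb E\big(\hat{\mathbf E}_j-\boldsymbol\Psi_\sigma-(G_{h_j}-G_0)\big)^2\lesssim T^{-1-c}V.$$

### B. Weighted ensemble estimator

To guess $H$, let $r_0=\exp(-(\log T)^{3/4})$. Compute the $\hat{\boldsymbol\ell}_i$ with bandwidth $r_0^2$ and $M=T-1$, and put
$$\hat{\boldsymbol\omega}=\max\{|\hat{\boldsymbol\ell}_i-\hat{\boldsymbol\ell}_j|:|\mathbf X_i-\mathbf X_j|\le r_0\}.$$
Let $\hat{\mathbf H}$ be the projection of $\log\hat{\boldsymbol\omega}/\log r_0$ onto $[0,1]$. Use $\tilde H=\hat{\mathbf H}$ in (4), form the ensemble (3), and solve (2). Our estimator is $\hat{\mathbf G}=\hat{\mathbf E}_{\hat w}(0)$. It requires $O(T^2\log T)$ kernel evaluations.

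**Theorem 4.** *Assume $\mathcal A.0$–$\mathcal A.4$ and fix $\eta\in(0,1/2)$.*

*(a) For $0\le s\le1$,*
$$\sup_{g\in\mathcal G_s}\mathbb E(\hat{\mathbf G}-G)^2=O\Big(T^{-\frac{d+2sH}{d+2H}+\eta}\Big).$$

*(b) If $g$ is convex with polynomial growth at $0$ and $\infty$, then $\mathbb E(\hat{\mathbf G}-\boldsymbol\Psi)^2=o(1/T)$, where*
$$\boldsymbol\Psi=\frac1T\sum_i\big[g(L(\mathbf X_i))-L(\mathbf X_i)g'(L(\mathbf X_i))+g'(L(\mathbf Y_i))\big]$$
*and $g'$ is the right derivative. In particular, the MSE is $O(1/T)$.*

The statistic $\boldsymbol\Psi$ is conditionally unbiased, and its conditional variance is the efficient variance of [4]. Part (b) includes the total variation distance and, after a change of sign, the Bayes error.

### C. Proofs of Theorems 2–4

The main step is (7). A rough density has no Taylor expansion, so the bias calculation of [1] is unavailable. We expand instead the expected *product* of the local biases at two separated points. By $\mathcal A.4$, this product has an expansion in the bandwidth to every order.

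Weights that cancel enough of its terms make the local biases nearly orthogonal at distances above $h^{1-\epsilon}$. About $h^{-d}$ local errors of size $h^H$ then average to about $h^{H+d/2}$, which is below $T^{-1/2}$. Theorem 1 imitates these unknown weights. The details are in Appendices A–C.

## IV. Lower bounds

Let $R_T(g)$ be the infimum of $\mathbb E(\tilde{\mathbf G}-G)^2$ over all estimators. These may depend on $g$, $\mathcal S$, the links and the law of $Z$.

**Theorem 5.** *Assume $\mathcal A.0$–$\mathcal A.4$.*

*(a) For every threshold, both $P_F$ and $P_M$ have $R_T=T^{-\frac{d+H}{d+2H}+o(1)}$.*

*(b) For $0\le s\le1$, $\ \sup_{g\in\mathcal G_s}R_T(g)=T^{-\frac{d+2sH}{d+2H}+o(1)}$.*

At $s=0$, this exponent and the density estimation exponent $2H/(d+2H)$ sum to one.

When the law of $Z$ is unknown, randomness of the densities is not by itself enough. Without $\mathcal A.4$, the worst-case barrier returns even for the Kullback–Leibler divergence.

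**Theorem 6.** *Let $H<\min(1,d/4)$, $g=-\log$ and $\rho>8H/(d+4H)$. For every sequence of estimators $\tilde{\mathbf G}$, there is a model satisfying $\mathcal A.0$–$\mathcal A.3$ in which $T^\rho\,\mathbb E(\tilde{\mathbf G}-G)^2$ does not tend to zero.*

The proofs are in Appendices D and E.

## V. Conclusion

Under $\mathcal A.0$–$\mathcal A.4$, we found the optimal average-case exponent for estimating the error probabilities of a likelihood ratio test. It improves with dimension and with roughness. A weighted ensemble approaches it by using regularity across scales in place of spatial smoothness.

The results concern exponents. The constants, and the sample size at which the rates take effect, may grow quickly with $d$ and $1/H$. We have not studied finite-sample performance. Unbounded supports and spatially varying $H$ remain open.

## Appendix A. Proof of Theorem 2

We use standard facts about Gaussian measures from [19]. By $\mathcal A.2$ and the theorems of Kolmogorov and Fernique, the norm $\|Z\|$ in $C^{H-\epsilon}(\mathcal S)$ has Gaussian tails. Hence, with $B=(\log T)^{2/3}$, the event $\mathcal E=\{\|Z\|\le B\}$ fails with negligible probability. The errors that we bound have fourth moments at most polynomial in $T$, so $1_{\mathcal E}$ can be inserted or removed at negligible cost.

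Write
$$D=U_1-U_2,\qquad\tau=\log(N_1/N_2),\qquad\lambda(x)=\partial_{z_1}\Lambda_1(x,Z(x)),$$
so that $\ell=D-\tau$. On $\mathcal E$ we have $N_i^{\pm1}\lesssim1$ and $f_i^{\pm1}\lesssim1$, and the functions $f_i,\ell,\lambda$ are $(H-\epsilon)$-Hölder with constants $\lesssim1$. Also $|\tau|+|\ell|\le CB$, so $\gamma^\circ(\ell)=\gamma(\ell)$ for large $T$.

The function $\gamma^\circ$ is $\gamma/\cosh^{A_0+1}$ times a smooth function whose support length and derivatives of each fixed order are $\lesssim1$. Its Fourier transform therefore has squared $L^2$ norm $\lesssim R^{-2s}$ on $\{|\xi|>R\}$. It follows that
$$\|\gamma_\sigma^{(j)}\|_\infty\lesssim\sigma^{-j}\quad(j\ge0),\qquad\|\gamma_\sigma^{(j)}\|_2^2\lesssim\sigma^{2-2j}V\quad(j\ge1).$$
Define
$$\Theta(t)=\sup_{|u-t|\le\sigma}\big(|\gamma_\sigma(u)|+|\gamma_\sigma'(u)|+\sigma|\gamma_\sigma''(u)|\big).$$
The Sobolev inequality on intervals of length $2\sigma$ gives $\int\Theta^2\lesssim V$.

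By $\mathcal A.3$, each smooth $b$ that is not identically zero on $\mathcal S$ gives a decomposition
$$Z=Z'+\zeta\,be_1. \tag{8}$$
Here $\zeta$ is a centered Gaussian variable independent of $Z'$, and its standard deviation is the reciprocal of the Cameron–Martin norm of $be_1$. If $b$ is a bump of height one and radius $r\le\operatorname{diam}\mathcal S$ centered in $\mathcal S$, this standard deviation lies in $[cr^H,C]$.

The first lemma deals with the random normalization $\tau$. Fix disjoint closed balls $O_1,O_2$ in the interior of $\mathcal S$.

**Lemma 7.** *If $O\subset\mathcal S$ misses $O_1$ or $O_2$, then for measurable $F\ge0$,*
$$\mathbb E[F(Z|_O,\tau)1_{\mathcal E}]\lesssim\int_{|t|\le CB}\mathbb EF(Z|_O,t)\,dt.$$
*In particular, $\mathbb E[F(\ell(x))1_{\mathcal E}]\lesssim\int F$ for $F\ge0$ on $\mathbb R$, uniformly in $x\in\mathcal S$.*

*Proof.* Use (8) with a fixed bump $b\ge0$ supported in the ball that $O$ misses, and condition on $Z'$. This fixes $Z|_O$. The derivative $\partial\tau/\partial\zeta=\int\lambda bf_1$ is positive, and on $\mathcal E$ it is at least $ce^{-CB}$. The density of $\zeta$ is bounded, so changing variables from $\zeta$ to $\tau$ proves the first claim. Taking $O=\{x\}$ gives the second. ∎

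**Lemma 8.** *For bounded $\chi$, $\ \mathbb E\big|\int_{\mathcal S}\chi e^{U_2+i\xi D}\big|^2\le C|\xi|^{-d/H}$.*

*Proof.* For $x\ne x'$, use (8) with a bump of radius $|x-x'|$ centered at $x$. Given $Z'$, the values $U_2(x)$, $U_2(x')$ and $D(x')$ are fixed, while $\partial D(x)/\partial\zeta=\lambda(x)\ge c$. Integrate by parts $P$ times in the standardized variable $\zeta$. By $\mathcal A.1$, the derivatives of $1/\lambda$ grow at most polynomially. Therefore
$$\big|\mathbb Ee^{U_2(x)+U_2(x')+i\xi(D(x)-D(x'))}\big|\le C_P(1+|\xi||x-x'|^H)^{-P}.$$
Take $P>d/H$ and integrate over $x$ and $x'$. ∎

Fix a finite smooth partition of unity on $\mathcal S$. Choose it so that the support of each member $\chi$ has a neighborhood that lies in one chart of $\mathcal A.0$ and misses $O_1$ or $O_2$.

*Proof of (6).* By Lemma 7, Plancherel's identity in $t$, and Lemma 8,
$$\mathbb E(G_0-G)^2\lesssim\sum_\chi\int\mathbb E\Big|\int_{\mathcal S}\chi e^{U_2}(\gamma_\sigma-\gamma^\circ)(D-t)\Big|^2dt\lesssim\int_{|\xi|>1/\sigma}|\widehat{\gamma^\circ}(\xi)|^2|\xi|^{-d/H}d\xi,$$
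up to a negligible term. The last integral is $\lesssim\sigma^{2s+d/H}$.

*Proof of (7).* Write $h$ for $h_j$. For $0<r\le h$, let $D_r=\tau+\log(K_r*f_1/K_r*f_2)$ and
$$\Gamma_r(t)=\int_{\mathcal S}\chi e^{U_2}\big[\gamma_\sigma(D_r-t)-\gamma_\sigma(D-t)\big].$$
This depends only on $Z$ near the support of $\chi$, and $G_r-G_0=N_2^{-1}\sum_\chi\Gamma_r(\tau)$. By Lemma 7, it suffices to find $w^*$ such that, for each $\chi$,
$$\int_{|t|\le CB}\mathbb E\Big(\sum_lw_l^*\Gamma_{2^{-l}h}(t)\Big)^2dt\lesssim T^{-1-c}V. \tag{9}$$

*Step 1: the boundary.* Let $\Phi$ be the chart. Rescale it so that the ball of radius $r$ about $\Phi(x)$ lies in $\Phi(x+r[-1,1]^d)$. We work in these coordinates, in which $\mathcal A.1$, $\mathcal A.2$ and $\mathcal A.4$ still hold.

Split $Q$ according to the set $I=\{i:x_i<r\}$. On each piece write $x=y+ru_0$, where $y$ lies in the face $Q_I=\{y\in Q:y_i=0\text{ for }i\in I\}$. The coordinates of $u_0$ in $I$ range over $[0,1]$, and the others equal one. The kernel window at $x$ is then contained in $y+r[0,2]^d\subset Q$. Thus $\Gamma_r(t)=\sum_I\int_{Q_I}W_I(y,r)\,dy$, where
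$$W_I(y,r)=r^{|I|}\int\tilde\chi(x)e^{U_2(x)}\Big[\gamma_\sigma\Big(\log\frac{\int\pi(u)e^{U_1(y+ru)}du}{\int\pi(u)e^{U_2(y+ru)}du}-t\Big)-\gamma_\sigma(D(x)-t)\Big]du_0 .$$
Here $\tilde\chi=(\chi\circ\Phi)|\det\Phi'|$, and $\pi$ is the probability density on $[0,2]^d$ proportional to
$$K\Big(\frac{\Phi(y+ru)-\Phi(y+ru_0)}r\Big)\,|\det\Phi'(y+ru)|.$$
Its normalizing constant is bounded below because $K(0)>0$. Hence $\pi(u)$ and $\tilde\chi(y+ru_0)$ are smooth in $r$ down to $r=0$, with uniformly bounded derivatives. Only a bounded set of $y$ contributes.

On $\mathcal E$, both arguments of $\gamma_\sigma$ differ from $D(y)-t$ by at most the oscillation of $D$ on $y+r[0,2]^d$. By (5), this gives $|W_I(y,r)|\lesssim h^{|I|+H-\epsilon}\Theta(D(y)-t)$. Therefore
$$\int_{|t|\le CB}\mathbb EW_I(y,r)^2dt\lesssim h^{2|I|+2H-2\epsilon}V. \tag{10}$$

*Step 2: polynomial approximation.* Put $\Delta(u)=(ru,\,Z(y+ru)-Z(y))$, so that $U_i(y+ru)=\Lambda_i((y,Z(y))+\Delta(u))$. In $W_I$, replace $\Delta$ by $\theta\Delta$ with $0\le\theta\le1$, keeping $\pi$ and $\tilde\chi$ fixed. The result vanishes at $\theta=0$. Its $n$th derivative in $\theta$ is $\lesssim(h^{H-\epsilon}/\sigma)^ne^{C_n\|Z\|}$.

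By (5), a Taylor polynomial in $\theta$ of sufficiently large fixed degree gives an approximation $\tilde W_I$ with $\|W_I-\tilde W_I\|_{L^2}\lesssim T^{-2}$. It is a finite sum of integrals, over bounded variables $u_0,u_1,\dots$, of terms
$$p(r)\,F(Z(y))\times\big(\text{a nonconstant monomial in the components of the }\Delta(u_i)\big). \tag{11}$$
The factor $p$ is deterministic and has uniformly bounded derivatives. The function $F$ does not depend on $r$. Each of its derivatives is bounded by $h^{-C}e^{C|z|}$, with $C$ depending on the order.

*Step 3: separated points.* Let $|y-y'|\ge h^{1-\epsilon}$ and fix $r'\le h$. Consider $\mathbb E[\tilde W_I(y,r)\tilde W_I(y',r')]$ as a function of $r$. Remove the factors $Z(y+ru_i)-Z(y)$ in (11) one at a time by Gaussian integration by parts.

After finitely many steps, each integrand becomes $p(r)$ times a polynomial with no constant term. Its variables are $r$ and the covariances of these increments with each other, with $Z(y)$, and with values of $Z$ on $y'+r'[0,2]^d$. Its coefficients do not depend on $r$ and are $O(h^{-C_0})$. The constant $C_0$ depends only on the degree fixed in Step 2.

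Now choose $P$ so large that $h^{P-C_0}\le T^{-2}$. Call a uniformly bounded function of $r\in(0,h]$ *expandable* if, up to $O(h^P)$, it is a linear combination of the functions $r^\alpha(\log r)^\beta$. The pairs $(\alpha,\beta)$ must lie in a fixed finite subset of $(0,\infty)\times\{0,1,\dots\}$, and the coefficients are unrestricted. After enlarging this subset, products of expandable functions are expandable, and so are their products with $p$.

We claim that all the covariances above are expandable. Apply $\mathcal A.4$ with an order $P'\ge P/\epsilon$.

First let $x'\in y'+r'[0,2]^d$. The $P'$th derivative in $r$ of $\operatorname{Cov}(Z(y+ru)-Z(y),Z(x'))$ is $O(h^{-(1-\epsilon)P'})$. Its Taylor expansion has no constant term and has remainder $O(h^{\epsilon P'})$.

Next consider $\operatorname{Cov}(Z(y+ru),Z(y+ru'))$. Its $C^{P'}$ part has a Taylor expansion whose constant term does not depend on $u,u'$. Each $q$ vanishes together with its gradient on the diagonal. Taylor's formula with integral remainder therefore gives, for $u\ne u'$,
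$$q(y+ru,y+ru')=r^2|u-u'|^2\,\bar q(r),$$
where $c\le\bar q\le C$ and $\bar q$ has uniformly bounded derivatives. So each term $aq^\alpha(\log q)^\beta$ is expandable, uniformly in $u,u'$. The constant term cancels in any covariance that involves an increment. This proves the claim.

Consequently, $\mathbb E[\tilde W_I(y,r)\tilde W_I(y',r')]$ is a linear combination of finitely many functions $r^\alpha(\log r)^\beta$, with $\alpha>0$, plus $O(T^{-2})$. One finite set of pairs serves for all $\chi,I,y,y',r',t,g$ and $T$. Let $\bar\beta$ be the largest $\beta$ in it, and define $w^*$ by
$$\sum_lw_l^*z^l=\prod_\alpha\Big(\frac{z-2^{-\alpha}}{1-2^{-\alpha}}\Big)^{\bar\beta+1}.$$
These weights sum to one and annihilate each of those functions at the points $r=2^{-l}h$. Thus $\bar W_I(y)=\sum_lw_l^*W_I(y,2^{-l}h)$ satisfies
$$|\mathbb E\bar W_I(y)\bar W_I(y')|\lesssim T^{-2}\qquad\text{when }|y-y'|\ge h^{1-\epsilon}.$$

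*Step 4: summation.* The remaining pairs $(y,y')$ have measure $O(h^{(1-\epsilon)(d-|I|)})$. By (10) and the Cauchy–Schwarz inequality, the left side of (9) is
$$\lesssim T^{-2}+\sum_Ih^{(1-\epsilon)(d-|I|)+2|I|+2H-2\epsilon}V\lesssim T^{-2}+h^{(1-\epsilon)d+2H-2\epsilon}V.$$
Since $V\ge1$, (5) completes the proof. ∎

## Appendix B. Proof of Theorem 3

Given $Z$, the mean of $\psi_\sigma(\mathbf X_i,\mathbf Y_i)$ is $G_0$. Lemma 7 gives
$$\sup_{x\in\mathcal S}\mathbb E[\Theta(\ell(x))^21_{\mathcal E}]\lesssim V, \tag{12}$$
which proves the first claim.

For the second, write $h$ for $h_j$ and let $M$ be one of the $M_\nu$. Put $\delta=T^\epsilon(Mh^d)^{-1/2}$ and $\kappa=(\delta+h^{H-\epsilon})/\sigma$. By (5), $\kappa\lesssim T^{-c}$. Condition on a realization of $Z$ in $\mathcal E$. By $\mathcal A.0$, $1/(K_h*f_a)\lesssim1$ on $\mathcal S$.

By Bernstein's inequality [20], outside an event of negligible probability,
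$$|\hat{\mathbf f}_{a,i}-K_h*f_a(\mathbf X_i)|\le\delta,\qquad\Big|\frac1M\sum_{i=-M}^{-1}K_h(x-\mathbf X_i)-K_h*f_2(x)\Big|\le\delta \tag{13}$$
for all $a,i$ and for $x\in\{\mathbf X_0,\mathbf Y_0\}$.

*The mean.* Given $\mathbf X_i$, expand $\gamma_\sigma(\log\hat{\mathbf f}_{1,i}-\log\hat{\mathbf f}_{2,i})$ about the means of the two estimates. Use a fixed order $P$ with $\kappa^{P+1}\lesssim1/T$. The remainder is $\lesssim1/T$ under (13), and it is polynomially bounded otherwise.

The two estimates are independent averages of $M$ i.i.d. variables. Their central moments of positive order are polynomials in $1/M$ with no constant term. Hence
$$\Big|\mathbb E[\hat{\mathbf G}_{h,M}\mid Z]-G_h-\sum_{i=1}^Pc_iM^{-i}\Big|\lesssim1/T,$$
where the $c_i$ do not depend on $M$. Once $J\ge P$, the weights in (3) give $|\mathbb E[\hat{\mathbf E}_j\mid Z]-G_h|\lesssim1/T$.

*The variance.* Let $\mathbf R=\hat{\mathbf G}_{h,M}-\boldsymbol\Psi_\sigma$. Obtain $\mathbf R^-$ by deleting the summands of index $0$ and all kernel terms containing $\mathbf X_0$ or $\mathbf Y_0$, keeping the normalizations. The Efron–Stein inequality [20] and cyclic symmetry give
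$$\operatorname{Var}(\mathbf R\mid Z)\le T\,\mathbb E[(\mathbf R-\mathbf R^-)^2\mid Z].$$
Writing $\hat{\boldsymbol\ell}_i^-$ for the modified log ratios, we have
$$T(\mathbf R-\mathbf R^-)=\gamma_\sigma(\hat{\boldsymbol\ell}_0)+\sum_{i=-M}^{-1}\big[\gamma_\sigma(\hat{\boldsymbol\ell}_i)-\gamma_\sigma(\hat{\boldsymbol\ell}_i^-)\big]-\psi_\sigma(\mathbf X_0,\mathbf Y_0).$$

Assume (13). The ratio $K_h*f_1/K_h*f_2$ is a local weighted average of $L$, so $|\hat{\boldsymbol\ell}_i-\ell(\mathbf X_i)|\lesssim\kappa\sigma$. By the mean value theorem, the $i$th bracket equals
$$\frac{\gamma_\sigma'(\log(a_1/a_2))}M\Big[\frac{K_h(\mathbf Y_0-\mathbf X_i)}{a_1}-\frac{K_h(\mathbf X_0-\mathbf X_i)}{a_2}\Big]$$
for some $a_n$ within $2\delta$ of $K_h*f_n(\mathbf X_i)$.

Whenever the first kernel term is nonzero,
$$|\gamma_\sigma'(\log(a_1/a_2))-\gamma_\sigma'(\ell(\mathbf Y_0))|\lesssim\kappa\,\Theta(\ell(\mathbf Y_0)).$$
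If $\mathbf Y_0$ is farther than $2h$ from $\partial\mathcal S$, then also $|a_1-f_1(\mathbf Y_0)|\lesssim\kappa$. By (13), these terms then sum to $\gamma_\sigma'(\ell(\mathbf Y_0))/L(\mathbf Y_0)$, with error $\lesssim\kappa\,\Theta(\ell(\mathbf Y_0))$. If $\mathbf Y_0$ is within $2h$ of $\partial\mathcal S$, their sum has absolute value $\lesssim\Theta(\ell(\mathbf Y_0))$.

In the same way, the terms containing $\mathbf X_0$ produce $-\gamma_\sigma'(\ell(\mathbf X_0))$. The leading terms thus cancel $\psi_\sigma$, leaving
$$T|\mathbf R-\mathbf R^-|\lesssim\sum_{x\in\{\mathbf X_0,\mathbf Y_0\}}\big(\kappa+1_{\{\operatorname{dist}(x,\partial\mathcal S)\le2h\}}\big)\Theta(\ell(x)).$$
The boundary layer has volume $O(h)$. By (12), $\mathbb E\operatorname{Var}(\mathbf R\mid Z)\lesssim(\kappa^2+h)V/T$. Combining this with the bound on the mean and $\|v\|_1\le C$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4

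**Lemma 9.** *The event $|\hat{\mathbf H}-H|>2\epsilon$ has negligible probability.*

*Proof.* Let $\omega$ be the modulus of continuity of $\ell$. On $\mathcal E$, $\omega(r)\le CB^2r^{H-\epsilon}$. Since $r_0=T^{-o(1)}$, the points $\mathbf X_i$ are $r_0^2$-dense in $\mathcal S$ outside an event of negligible probability. By Bernstein's inequality, the pilot estimates likewise satisfy $|\hat{\boldsymbol\ell}_i-\ell(\mathbf X_i)|\le r_0^{3H/2}$. Then
$$\omega(r_0/2)-4r_0^{3H/2}\le\hat{\boldsymbol\omega}\le\omega(r_0)+2r_0^{3H/2}.$$

It remains to show that $\omega(r_0/2)\le r_0^{H+\epsilon}$ has negligible probability. Choose $n\ge c/r_0$ pairs $x_i,x_i'\in\mathcal S$ with $|x_i-x_i'|=r_0/2$ and all $2n$ points at least $r_0/2$ apart. Apply (8) with a bump of radius $r_0/2$ at $x_i$. Given the values of $Z$ at the other points, the probability that $|D(x_i)-D(x_i')|\le r_0^{H+\epsilon}$ is at most $Cr_0^\epsilon\le1/2$. All $n$ events therefore occur with probability at most $2^{-n}$, which is negligible. ∎

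We always have $|\hat{\mathbf G}|\lesssim1$, and there are $O(\log^2T)$ admissible pairs. By Lemma 9, it suffices to bound the error for each fixed admissible pair and add the bounds.

For large $T$, the vector $w^*$ padded with zeros is feasible in (2). Theorem 1 with $\theta=\boldsymbol\Psi_\sigma$, followed by (7) and Theorem 3, gives
$$\mathbb E(\hat{\mathbf E}_{\hat w}(0)-\boldsymbol\Psi_\sigma)^2\lesssim T^{-1-c}V. \tag{14}$$

(a) By (14), (6) and Theorem 3, the MSE is $\lesssim\sigma^{2s-2}/T+\sigma^{2s+d/H}$. At $\tilde H=H$, both terms are $O(T^{-(d+2sH)/(d+2H+2\eta H)})$. This exponent is within $2\eta/3$ of $(d+2sH)/(d+2H)$. Taking $\epsilon$ small proves the claim.

(b) Here $s=3/2$ and $V=1$. Given $Z$, the difference $\boldsymbol\Psi_\sigma-\boldsymbol\Psi$ is an i.i.d. average with mean $G_0-G$. By Lemma 7 and (6),
$$\mathbb E(\boldsymbol\Psi_\sigma-\boldsymbol\Psi)^2\lesssim\frac{\|\gamma_\sigma-\gamma^\circ\|_2^2+\|(\gamma_\sigma-\gamma^\circ)'\|_2^2}{T}+\sigma^{3+d/H}\lesssim\frac\sigma T+\sigma^{3+d/H}.$$
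Since $\eta<1/2$, this is $O(T^{-1-c})$ for small $\epsilon$. Combining it with (14) completes the proof. ∎

## Appendix D. Proof of Theorem 5

The upper bounds follow from Theorem 4, since $\eta$ is arbitrary. For the lower bounds, take an arbitrarily small $\epsilon>0$, and now set
$$r=T^{-1/(d+2H)},\qquad\sigma=r^{H-2\epsilon}.$$

**Lemma 10.** *Let $\gamma$ and $a$ be smooth functions with bounded derivatives, possibly depending on $T$, such that $|\gamma|,|a|\le1$, $|\gamma'|\le CT$ and $|a'|\le C/\sigma$. Put $\bar a=\int a(\ell)f_1$ and $p_a=T^{-1}+\sup_x\Pr(\ell(x)\in\operatorname{supp}a)$. Then, for some deterministic $\delta_T\lesssim r^\epsilon$,*
$$\mathbb E\int\gamma'(\ell)(a(\ell)-\bar a)f_2-\delta_T\,\mathbb E\int|\gamma'(\ell)|f_2-T^{-1}\lesssim\sqrt{Tp_aR_T(g)}.$$

*Proof.* Take a smooth, nonnegative, compactly supported partition of unity $b_j(x)=b(x/r-j)$, $j\in\mathbb Z^d$. Keep the $O(r^{-d})$ members whose supports meet $\mathcal S$, and choose $x_j\in\mathcal S\cap\operatorname{supp}b_j$.

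Let $\partial_j$ denote differentiation of a functional of $Z$ in the direction $b_je_1$. Let $\zeta_j$ be the associated Gaussian variable, so that $\mathbb E\,\partial_jF=\mathbb E\,\zeta_jF$. By $\mathcal A.3$ and scaling, the covariance matrix $\Sigma$ of $(\zeta_j)$ has operator norm at most $Cr^{-2H}$. Define
$$a_j=\frac{a(\ell(x_j))}{\lambda(x_j)},\qquad u=\lambda\sum_ja_jb_j,\qquad\bar u=\int uf_1.$$
Then $\sum_ja_j\partial_j\log f_1=u-\bar u$ and $\partial_jf_2=0$.

It suffices to consider estimators with $|\tilde{\mathbf G}|\le1$. Apply $\mathbb E\,\partial_jF=\mathbb E\,\zeta_jF$ to $F=a_j\mathbb E[\tilde{\mathbf G}-G\mid Z]$, and sum over $j$. This gives
$$\mathbb E\int\gamma'(\ell)(u-\bar u)f_2=\mathbb E\Big[(\tilde{\mathbf G}-G)\Big(\sum_{i=1}^T(u(\mathbf Y_i)-\bar u)-\Xi\Big)\Big], \tag{15}$$
where $\Xi=\sum_j(a_j\zeta_j-\partial_ja_j)$.

The sum over the sample has second moment at most $T\,\mathbb E\int u^2f_1\lesssim Tp_a$. Gaussian integration by parts gives
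$$\mathbb E\,\Xi^2=\sum_{j,k}\mathbb E[a_ja_k]\Sigma_{jk}+\sum_{j,k}\mathbb E[\partial_ka_j\,\partial_ja_k].$$
Since $\partial_k\ell(x_j)=\lambda(x_j)b_k(x_j)-\int\lambda b_kf_1$, we have $\sum_k|\partial_k\ell(x_j)|\le C$. Hence
$$\sum_k(\partial_ka_j)^2\le C(\sigma^{-2}+\|Z\|^2)\,1_{\{\ell(x_j)\in\operatorname{supp}a\}}.$$
It follows that $\mathbb E\,\Xi^2\lesssim r^{-d}(r^{-2H}+\sigma^{-2})p_a\lesssim Tp_a$.

Finally, $u$ is always bounded, and on $\mathcal E$ we have $|u-a(\ell)|\lesssim r^{H-\epsilon}/\sigma=r^\epsilon$. The Cauchy–Schwarz inequality in (15) proves the lemma. ∎

*Proof of (a).* Replace $1_{(t,\infty)}$ by a smooth nondecreasing $\gamma$ that differs from it only on $[t,t+1/T]$ and has $\gamma'\le CT$. By Lemma 7, this changes $P_F$ by $\lesssim1/T$ in mean square, which is of smaller order than the claimed bound.

Choose $0\le a\le1$ equal to one on $[t-\sigma,t+\sigma]$ and supported in $[t-2\sigma,t+2\sigma]$. Lemma 7 gives $p_a\lesssim\sigma$ and $\mathbb E\int\gamma'(\ell)f_2\lesssim1$. Since $a=1$ on the support of $\gamma'$, the first term in Lemma 10 is $\mathbb E[(1-\bar a)\int\gamma'(\ell)f_2]$. Its integrand is nonnegative, and we claim that
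$$\mathbb E\Big[(1-\bar a)\int\gamma'(\ell)f_2\Big]\ge c. \tag{16}$$

By $\mathcal A.3$, the support of the law of $Z$ in the uniform norm contains $z_1e_1$ for every continuous $z_1$. By $\mathcal A.1$, varying $z_1$ produces every positive continuous density $f_1$ and leaves $f_2$ unchanged. So the support contains a function $z^\circ$ for which $\ell=t$ on a small ball $O\subset O_1$ and $\ell=t+1$ on another small ball $O'\subset O_1$.

Use (8) with a bump $b\ge0$ supported in $O_2$. Adding $\theta be_1$ to the field lowers $\ell$ on $O_1$ at speed $\int\lambda bf_1$. Near $z^\circ$, this speed lies between two positive constants. Hence there are $\theta_0>0$ and a neighborhood $\mathcal N$ of $z^\circ$ such that, for every field in $\mathcal N$ and all large $T$, the following hold as $\theta$ ranges over $[-\theta_0,\theta_0]$:

- each $\ell(x)$ with $x\in O$ crosses all of $[t,t+1/T]$, so $\int\gamma'(\ell(x))\,d\theta\ge c$;
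- $\ell\ge t+1/2$ on $O'$, so $1-\bar a\ge c$.

Since $\Pr(Z\in\mathcal N)>0$, there is a constant $C$ such that, with positive probability, $Z'+\zeta_0be_1\in\mathcal N$ for some $|\zeta_0|\le C$. For such $Z'$, integrate over $|\zeta-\zeta_0|\le\theta_0$, where the density of $\zeta$ is bounded below. This proves (16).

Lemma 10 now gives $1/(T\sigma)\lesssim R_T$, and letting $\epsilon\to0$ proves the claim for $P_F$. The sum $P_M+e^tP_F=\int\min(L,e^t)f_2$ can be estimated with MSE $O(1/T)$ by Theorem 4(b). So $P_M$ obeys the same lower bound.

*Proof of (b).* Take $\gamma(t)=\cos(t/\sigma)$ and $a(t)=-\sin(t/\sigma)$. By Lemma 8 and bounded convergence, $\mathbb E|\int e^{i\xi\ell}f_2|\to0$ as $\xi\to\infty$. The left side in Lemma 10 is therefore $(1/2+o(1))/\sigma$, which gives $1/(T\sigma^2)\lesssim R_T$.

The Fourier transform of $\gamma/\cosh^{A_0+1}$ consists of two translates of a fixed Schwartz function, centered at $\pm1/\sigma$. Thus $c\sigma^s\gamma$ defines a member of $\mathcal G_s$ for a small constant $c$. Hence $\sigma^{2s-2}/T\lesssim\sup_{\mathcal G_s}R_T$. Letting $\epsilon\to0$ completes the proof. ∎

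## Appendix E. Proof of Theorem 6

Choose $b\in C_c^\infty$ with $\int b=0$ and $\int b^2=1$. Choose a nonzero smooth $\chi$ supported in the interior of $\mathcal S$. For $r=2^{-n}$ and independent white noises $\mathcal W_n$, let
$$W_n(x)=r^{H-d/2}\chi(x)\int b\Big(\frac{x-y}r\Big)\mathcal W_n(dy)-\tfrac12r^{2H}\chi(x)^2.$$
Then $\mathbb Ee^{W_n(x)}=1$. The covariance $c_n$ of $W_n$ is $O(r^{2H})$ and vanishes at distances above $Cr$.

For $\theta\in\{0,1\}^{\mathbb N}$, let $U_2$ and $U_1-\sum_n\theta_nW_n$ be Matérn fields of smoothness $H$, independent of each other and of the $W_n$. Absorbing the smooth mean into $\Lambda_1$ gives a model that satisfies $\mathcal A.0$–$\mathcal A.3$.

Suppose that the conclusion fails for every $\theta$. If the $\theta_n$ are independent fair bits, then $T^{\rho/2}(\tilde{\mathbf G}-G)\to0$ in probability. Choose $H'<H$ and $p$ with $4H/\rho<p<d/2+H+H'$. Then $p<d$. Set $T=\lceil r^{-p}\rceil$.

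Condition on all fields and bits except $\theta_n$ and $W_n$. Let $f$ be the value of $f_1$ when $\theta_n=0$. The $C^{H'}$ norms of $\log f$ and $\log f_2$ are bounded in probability, uniformly in $n$, so we may restrict to an event on which they are bounded. Switching $\theta_n$ to one changes $G$ by
$$-\int W_nf_2+\log\int e^{W_n}f=\tfrac12r^{2H}\int\chi^2f_2+O_P(r^{H+d/2}).$$
This is of order $r^{2H}\gg T^{-\rho/2}$. So $\tilde{\mathbf G}$ yields a consistent test of $\theta_n$.

We show that no such test exists. The likelihood ratio of $\theta_n=1$ to $\theta_n=0$ at observations $y_1,\dots,y_T$ is
$$\mathbb E\Big[\prod_ie^{W_n(y_i)}\Big(\int e^{W_n}f\Big)^{-T}\Big].$$
Tilt the law of $W_n$ by $\prod_ie^{W_n(y_i)}$ and apply Jensen's inequality. This bounds the ratio below by
$$\exp\Big(\sum_{i<j}c_n(y_i,y_j)\Big)\Big(\int f(x)e^{\sum_ic_n(x,y_i)}dx\Big)^{-T}.$$
Since $c_n$ is positive semidefinite, the Kullback–Leibler divergence between the two data laws is at most
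$$T\int f\,[(1+A)^T-1],\qquad A(x)=\int(e^{c_n(x,y)}-1)f(y)\,dy.$$
We have $|A|\le Cr^{d+2H}$. Since $\int b=0$ and $\chi f$ is $H'$-Hölder, we also have $\int Af\le Cr^{d+2H+2H'}$. The divergence is therefore at most
$$C\big(T^2r^{d+2H+2H'}+T^3r^{2d+4H}\big),$$
which tends to zero. By Pinsker's inequality no test is consistent, a contradiction. ∎
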